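# A Short Proof of Freund's Theorem on Primal and Dual Level Sets in Conic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C\neq\{0\}$ be a closed convex cone, containing no line, in a finite-dimensional normed space, and suppose that
$$
P:\quad \inf_x\ \{c^Tx \mid Ax=b,\ x\in C\}
$$
has a finite value. Freund proved that if the largest norm in a level set of $P$ is positive and finite, then it is nearly inversely proportional to the largest distance from a point of a dual level set to the boundary of $C^*$. We give a short proof of his full theorem, including its assertion of a zero duality gap and its two degenerate cases. The required dual solution is obtained by perturbing the objective and minimizing a quadratic penalty function over a truncation of $C$. No duality theorem or theorem of the alternative is used.

**Key words.** conic optimization, level sets, duality, quadratic penalty

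**AMS subject classifications.** 90C25, 90C46, 90C05

## 1. Introduction and motivation.

The subject of this note is the pair of problems
$$
\begin{array}{llll}
P: & z^*:=\inf_x & c^Tx\\
& \text{s.t.} & Ax=b,\\
& & x\in C,
\end{array}
\qquad\qquad
\begin{array}{llll}
D: & v^*:=\sup_{y,s} & b^Ty\\
& \text{s.t.} & A^Ty+s=c,\\
& & s\in C^*,
\end{array}
$$
where $C\ne\{0\}$ is a closed convex cone containing no line and $z^*$ is finite. Let $R_\epsilon$ measure how large an $\epsilon$-optimal solution of $P$ can be, and let $r_\delta$ measure how deep inside $C^*$ a $\delta$-optimal solution of $D$ can lie. Theorem 3.2 of Freund [4] bounds the product $R_\epsilon r_\delta$ on both sides whenever $0<R_\epsilon<+\infty$. Xiong and Freund [8, 9] use this result in their analysis of the primal-dual hybrid gradient method. Our purpose is to give a simpler proof of it.

Once $z^*=v^*$ is known, the upper bound is a one-line consequence of the formula for the duality gap. The work lies in producing a dual solution that is both nearly optimal and well inside $C^*$.

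The idea is easiest to see in linear programming (LP), with $C=\Re^n_+$ and the $L_1$-norm. Choose $t>0$ with $tR_\epsilon<\min\{\epsilon,\delta\}$. Lower every cost coefficient by $t$, and add the artificial constraint $t\,e^Tx\le\epsilon$. Two things follow.

*Observation 1.* On the truncated feasible region, the objective has been lowered by at most $\epsilon$. A minimizer $\bar x$ of the new problem is therefore $\epsilon$-optimal for the old one. Hence $t\,e^T\bar x\le tR_\epsilon<\epsilon$, and the artificial constraint is inactive.

*Observation 2.* The LP multipliers $y$ at $\bar x$ consequently satisfy $c-A^Ty\ge te$ and $b^Ty=(c-te)^T\bar x>z^*-\delta$. Thus $r_\delta\ge t$.

For a general cone, exact multipliers need not exist. However, the inequalities above are strict, and so the approximate multipliers supplied by a quadratic penalty function are good enough.

Section 2 states the theorem, section 3 compares the argument with earlier work, and section 4 contains the proof.

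**Notation.** $X$ is a finite-dimensional real vector space with norm $\|\cdot\|$, and $A:X\to\Re^m$ is linear. The pairing of $s\in X^*$ with $x\in X$ is written $s^Tx$, and $C^*:=\{s\mid s^Tx\ge0\text{ for all }x\in C\}$. The dual norm is $\|\cdot\|_*$, and $B^*(s,r)$ is its closed ball with center $s$ and radius $r\geq 0$. We write $|\cdot|$ for the Euclidean norm on $\Re^m$ and $e$ for the all-ones vector.

## 2. Level sets in conic optimization.

We work under the hypotheses of [4].

**Assumption A.** The value $z^*$ is finite, and $C$ is a closed convex cone other than $\{0\}$ that contains no line. (Thus $\operatorname{int}C^*\ne\emptyset$ and $C^*\neq X^*$.)

For $\epsilon,\delta>0$, the level sets are
$$
\begin{aligned}
P_\epsilon&:=\{x\in C\mid Ax=b,\ c^Tx\le z^*+\epsilon\},\\
D_\delta&:=\{s\in C^*\mid A^Ty+s=c\text{ and }b^Ty\ge v^*-\delta\text{ for some }y\},
\end{aligned}
$$
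and the quantities to be compared are
$$
R_\epsilon:=\sup\{\|x\|\mid x\in P_\epsilon\},\qquad
r_\delta:=\sup\{r\ge 0\mid B^*(s,r)\subset C^*\text{ for some }s\in D_\delta\}.
$$
The *min-width* of $C^*$ is the positive number
$$
\tau_{C^*}:=\max\{r\mid B^*(s,r)\subset C^*\text{ for some }s\text{ with }\|s\|_*=1\}.
$$

**THEOREM 2.1** (Freund [4, Theorem 3.2]). *Let Assumption A hold, and let $\epsilon,\delta>0$.*

(a) *If $0<R_\epsilon<+\infty$, then $z^*=v^*$ and*
$$
\tau_{C^*}\min\{\epsilon,\delta\}\ \le\ R_\epsilon\, r_\delta\ \le\ \epsilon+\delta. \tag{2.1}
$$

(b) *If $R_\epsilon=0$, then $z^*=v^*$ and $r_\delta=+\infty$.*

(c) *If $R_\epsilon=+\infty$ and $v^*$ is finite, then $r_\delta=0$.*

The lower bound in (2.1), the equality $z^*=v^*$, and part (b) all come from the following statement, which involves no norm.

**LEMMA 2.2.** *Let Assumption A hold, and let $\epsilon,\delta>0$. Suppose that $u\in\operatorname{int}C^*$ satisfies*
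$$
u^Tx<\min\{\epsilon,\delta\}\quad\text{for all }x\in P_\epsilon. \tag{2.2}
$$
*Then there exists $y\in\Re^m$ with $c-u-A^Ty\in C^*$ and $b^Ty>z^*-\delta$.*

*Remark 2.1.* For $C=\Re^n_+$ with the $L_1$-norm, the inclusion $B^*(s,r)\subset C^*$ means that $\min_js_j\ge r$. Hence $\tau_{C^*}=1$, and (2.1) becomes the LP bound of [4, Theorem 2.1].

## 3. On the relation to earlier arguments.

The only earlier proof of Theorem 2.1 known to us is the original one [4, section 5]. It first derives a strong duality lemma by a separation argument with two cases. This lemma is applied to $P$ and again to an auxiliary pair of conic problems. A nearly optimal solution of the auxiliary dual is then converted into a point of $D_\delta$ by one of three constructions, according to the size of a scalar multiplier. Part (b) requires a further argument with three subcases, and part (c) uses a recession direction.

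In the proof below, a single construction replaces the duality lemma, the auxiliary pair, the three conversions, and the argument for (b). Part (c) follows from the same inequality as the upper bound. We retain two ingredients of [4]: the duality gap estimate for the upper bound, and the use of a vector $s^0$ attaining the min-width to inscribe balls in $C^*$.

The penalty technique is classical. Quadratic penalties go back to Courant [3], and they were used to prove multiplier rules by Beltrami [1] and McShane [5]; see also Bertsekas and Koksal [2]. In particular, McShane's proof minimizes over an artificial compact set whose bounding constraint turns out to be inactive. What we add is the matched choice of the perturbation $c-u$ and the truncation $u^Tx\le\epsilon$, which makes this technique deliver the constant in (2.1).

Theorem 2.1 also has relatives in the theory of conjugate functions. Rockafellar [6] relates the boundedness of level sets to the continuity of the conjugate. For a nonnegative closed convex function vanishing at the origin, [7, Theorem 14.7] compares the polars of its level sets with the level sets of its conjugate, up to a factor of two. Neither result is used here.

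## 4. Proofs of the main results.

The standard formula $\|x\|=\max\{g^Tx\mid\|g\|_*\le1\}$ shows that the minimum of $g^Tx$ over $g\in B^*(s,r)$ is $s^Tx-r\|x\|$. Therefore
$$
B^*(s,r)\subset C^*\quad\Longrightarrow\quad r\|x\|\le s^Tx\ \text{ for all }x\in C. \tag{4.1}
$$

*Proof of Lemma 2.2.* The set $K:=\{x\in C\mid u^Tx\le\epsilon\}$ is compact by (4.1), since $u\in\operatorname{int}C^*$. By (2.2), it contains the nonempty set $P_\epsilon$. For $k=1,2,\dots$, let $x^k$ minimize
$$
f_k(x):=(c-u)^Tx+\frac k2\,|b-Ax|^2
$$
over $K$. On $P_\epsilon$ we have $f_k(x)\le c^Tx$, and so $f_k(x^k)\le z^*$.

Let $\bar x\in K$ be a limit point of $\{x^k\}$. Since $(c-u)^Tx$ is bounded on $K$, the inequalities $f_k(x^k)\le z^*$ force $A\bar x=b$ and $(c-u)^T\bar x\le z^*$. Consequently
$$
z^*\le c^T\bar x\le z^*+u^T\bar x\le z^*+\epsilon .
$$
Thus $\bar x\in P_\epsilon$, and (2.2) gives $u^T\bar x<\epsilon$ and $(c-u)^T\bar x>z^*-\delta$. As these inequalities are strict, we may fix $k$ with
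$$
u^Tx^k<\epsilon\qquad\text{and}\qquad(c-u)^Tx^k>z^*-\delta. \tag{4.2}
$$

Put
$$
y:=k(b-Ax^k),\qquad w:=\nabla f_k(x^k)=c-u-A^Ty.
$$
If $d\in C$ or $d=-x^k$, the first inequality in (4.2) shows that $x^k+\lambda d\in K$ for all small $\lambda>0$, and so $w^Td\ge0$ by the minimality of $x^k$. Hence $w\in C^*$ and $w^Tx^k\le0$. The second inequality in (4.2) now gives
$$
b^Ty=(Ax^k)^Ty+(b-Ax^k)^Ty=(c-u)^Tx^k-w^Tx^k+k\,|b-Ax^k|^2>z^*-\delta.\qquad\square
$$

*Proof of Theorem 2.1.* If $x$ is feasible for $P$ and $(y,s)$ is feasible for $D$, then $c^Tx-b^Ty=s^Tx\ge0$. Thus $v^*\le z^*$. When $v^*$ is finite, the same identity and (4.1) show that
$$
r\|x\|\le z^*-v^*+\epsilon+\delta\quad\text{whenever }x\in P_\epsilon,\ s\in D_\delta,\text{ and }B^*(s,r)\subset C^*. \tag{4.3}
$$
If $R_\epsilon=+\infty$, this forces $r=0$. Since $D_\delta$ is nonempty when $v^*$ is finite, (c) follows.

Now let $R_\epsilon<+\infty$. Choose $s^0$ with $\|s^0\|_*=1$ and $B^*(s^0,\tau_{C^*})\subset C^*$, and take any $t>0$ with $tR_\epsilon<\min\{\epsilon,\delta\}$. The vector $u:=ts^0$ lies in $\operatorname{int}C^*$ and satisfies (2.2), because $u^Tx\le t\|x\|$. Let $y$ be given by Lemma 2.2, and set $s:=c-A^Ty$. Then
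$$
B^*(s,t\tau_{C^*})=(s-u)+t\,B^*(s^0,\tau_{C^*})\subset C^*
\qquad\text{and}\qquad b^Ty>z^*-\delta\ge v^*-\delta.
$$
In particular, $(y,s)$ is feasible for $D$ and $s\in D_\delta$, so that
$$
v^*>z^*-\delta\qquad\text{and}\qquad r_\delta\ge t\,\tau_{C^*}. \tag{4.4}
$$

A suitable $t$ exists for every $\delta>0$, so the first inequality in (4.4) yields $v^*=z^*$. If $R_\epsilon=0$, letting $t\to+\infty$ in the second inequality proves (b). If $R_\epsilon>0$, letting $t\uparrow\min\{\epsilon,\delta\}/R_\epsilon$ gives the left inequality of (2.1), and taking suprema in (4.3) gives the right one. This proves (a). $\square$

## REFERENCES

[1] E. J. Beltrami, *A constructive proof of the Kuhn–Tucker multiplier rule*, J. Math. Anal. Appl., 26 (1969), pp. 297–306.

[2] D. P. Bertsekas and A. E. Koksal, *Enhanced optimality conditions and exact penalty functions*, in Proceedings of the Allerton Conference, 2000.

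[3] R. Courant, *Variational methods for the solution of problems of equilibrium and vibrations*, Bull. Amer. Math. Soc., 49 (1943), pp. 1–23.

[4] R. M. Freund, *On the primal-dual geometry of level sets in linear and conic optimization*, SIAM J. Optim., 13 (2003), pp. 1004–1013.

[5] E. J. McShane, *The Lagrange multiplier rule*, Amer. Math. Monthly, 80 (1973), pp. 922–925.

[6] R. T. Rockafellar, *Level sets and continuity of conjugate convex functions*, Trans. Amer. Math. Soc., 123 (1966), pp. 46–63.

[7] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[8] Z. Xiong and R. M. Freund, *The role of level-set geometry on the performance of PDHG for conic linear optimization*, preprint, arXiv:2406.01942, 2024.

[9] Z. Xiong and R. M. Freund, *Level-set geometry and the theoretical performance of PDHG for conic linear optimization*, preprint, arXiv:2609.19097, 2026.
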